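# Certifying the Hypotheses of Stochastic Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic arithmetic judges a floating-point result by the agreement between randomly perturbed runs. Sohier et al. gave confidence intervals for this agreement. They left open the detection of model errors, such as runs that agree on a wrong value.

We treat this problem for programs made of arithmetic operations, elementary functions and sign tests, on a given input where a reference run meets no singularity or tied test. At any prescribed confidence, one run in a randomized Taylor arithmetic returns a range of precisions, possibly empty, and a bound on the nonlinear part of the error. Within this range, we bound the distance from stochastic samples to the exact result with any prescribed probability. For Gaussian noise, we also bound the departure from centered normality. Nothing is assumed about the law of the output. The overhead per operation is polynomial in the precision, the exponent range and the logarithm of the number of operations. The certificate succeeds on every program that withstands moderately larger complex perturbations along a random direction. The analogous guarantee for real perturbations is NP-hard. Finally, for straight-line rational programs under Gaussian noise, agreement of all intermediate samples on slightly more than half of their bits implies approximate centered normality, and no smaller fraction does.

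## 1 Introduction

CESTAC [2] and Monte Carlo Arithmetic (MCA) [3] replace rounding errors by random perturbations, and declare significant the digits that several runs have in common. Their cost is a fixed multiple of the cost of the program, so they apply to codes far too large for interval methods.

Sohier et al. [1] put the statistics of these runs on firm ground. They give one estimator under the Centered Normality Hypothesis (CNH). A second, distribution-free estimator needs $\ln\alpha/\ln p$ runs to reach probability $p$ at confidence $1-\alpha$. Both measure the distance to a reference supplied by the user, so neither establishes that the samples are close to an unknown exact result. Their conclusion identifies model errors as the next problem, and asks for run-time checks of the underlying hypotheses.

This paper gives such a check and proves it sound. The amplitude of the noise is kept as a formal variable, and each value is replaced by a truncated power series in this variable. The degree of a program in its rounding errors can be exponential in its length. We show that the required truncation order depends only on the number format, because each neglected term can be absorbed into a rounding error. One random direction then suffices to bound the terms that matter.

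Section 2 reviews earlier methods and exhibits a model error. Section 3 gives the definitions and summarizes the results. Section 4 determines when the samples themselves justify the CNH. Section 5 contains the main theorem. Section 6 studies when the certificate succeeds, and Section 7 lists its limitations.

## 2 Background on Model Errors

### 2.1 Hypotheses of stochastic arithmetic

CESTAC neglects terms of second order in the rounding errors and assumes that the output is normal and centered on the exact result $x_{\rm real}$ [2, 5]. CADNA [4] watches for violations, notably products and quotients involving operands with no significant digit. Recent tools use the same tests [7]. Kahan [6] showed by examples that probabilistic estimates of this kind can be badly wrong.

### 2.2 Rigorous error bounds

Martingale inequalities give a priori bounds for stochastic rounding in linear algebra [8], and in sum-product programs whose errors are multilinear [9]. See [10] for a recent survey. Taylor expansions in random rounding errors appear in [11]. For general expressions, the remainder can be bounded by global optimization, as in [12], or by multivariate Taylor models [13]. These approaches do not keep the overhead per operation small as the program grows.

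Random directions are an established way to estimate first-order sensitivities [14, 15] and linear relaxations [16]. Our estimate of the linear term is that of Kenney and Laub [14], and univariate Taylor arithmetic is standard [17]. The new part is a certificate for the entire nonlinear remainder.

### 2.3 Synthetic example: agreement on a wrong value

Here and in Section 4, a program is a sequence of $N$ constants and operations $+,-,\times,/$. *Gaussian MCA* at virtual precision $t$ computes
$$X_j=\mathrm{op}_j(X_{j_1},X_{j_2})(1+\tau\xi_j),\qquad \tau=2^{-t},$$
with independent standard normal $\xi_j$. The program *keeps $s$ bits* if, for every $j$, two independent runs satisfy $|X_j-X_j'|<2^{-s}|X_j'|$ with probability at least $1/2$. This is the significance of [1], with a second run as reference, required of every intermediate value.

The following example hides a repelling fixed point, as in Muller's recurrence [21], in the low-order bits of apparently accurate values.

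**Proposition 1.** *Fix $0<\gamma<1/2$. For large $t$, some program with $O(t)$ steps keeps $\gamma t-O(1)$ bits, has $x_{\rm real}=1$, and returns*
$$X=1+2^{-\gamma t-1}+O\big(t\,2^{-(1-\gamma)t}\big)$$
*with probability $1-2^{-\Omega(t)}$.*

*Proof.* Put $\kappa=2^{-\gamma t}$, $\varepsilon=t\tau$ and $\eta=\varepsilon/\kappa^2=2^{-\Omega(t)}$. We may assume that all $|\xi_j|\le t/10$. Encode a number $q$ by $[q]=1+\kappa q$. The identities
$$[q^2]=\kappa^{-1}\big(([q]^2-2[q])+(1+\kappa)\big),\qquad 
\big[\tfrac32q-q^2\big]=\big(\tfrac32[q]-[q^2]\big)+\tfrac12$$
are programs acting on encodings. For $|q|\le1$, each commits an error $O(\eta)$ on the encoded number. Each of their intermediate values is a nonzero constant times $1+O(\kappa)$.

Start from $[y]=((1+\varepsilon/\kappa)-1)\cdot(\kappa/\varepsilon)$, whose intermediate values have the same form. Compute the encodings of $q_0=y^2$ and $q_{i+1}=\frac32q_i-q_i^2$. In exact arithmetic all these numbers vanish.

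In MCA, $y=(\xi_1-\xi_2)/t+O(\varepsilon/\kappa)$. For any constant $C$, we therefore have $C\eta\le q_0\le1/4$, except with probability $O(t\sqrt\eta)$. If $C$ is large, an iteration multiplies any $q\in[C\eta,1/4]$ by at least $9/8$ and leaves it below $1/2$. On $[1/4,3/4]$,
$$|q_{i+1}-\tfrac12|\le\tfrac34|q_i-\tfrac12|+O(\eta).$$
After $O(t)$ iterations, $q_i=\frac12+O(\eta)$. The program returns $[q_i]$. ∎

The samples share about $(1-\gamma)t$ bits, of which only about $\gamma t$ are right. No operand comes near to losing all its digits.

## 3 Certified Accuracy of a Computation

### 3.1 Definitions

Fix a program and its input. Run it once in a *reference arithmetic* of unit roundoff $u$, more precise than the arithmetic under study. This gives a *trace* of $N$ steps with values $\tilde x_1,\dots,\tilde x_N$, the last being the output. We take $u\le\min(1/8,N^{-1/2})$.

Each step $\mathrm{op}_j$ is a constant, an arithmetic operation or an elementary function of earlier values. A comparison is a test on the sign of a difference. For $z=(z_1,z_1',\dots,z_N,z_N')\in\mathbb C^{2N}$, define
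$$Y_j(z)=\mathrm{op}_j\big(Y_{j_1}(z),Y_{j_2}(z)\big)(1+z_j)+\omega_jz_j'. \tag{1}$$
This is the standard rounding model, with $\omega_j>0$ accounting for underflow. As usual, overflow is disregarded. The reference run is $\tilde x_j=Y_j(\tilde z)$ for a real $\tilde z$ with $\|\tilde z\|_\infty\le u$.

**Definition 1.** A stochastic arithmetic has *level* $\tau$ and *bias* $\theta\in[0,1]$ if its real perturbation can be written $z=z^\circ+z^{\rm b}$, where the coordinates of $z^\circ$ are martingale differences bounded by $\tau$, and $\|z^{\rm b}\|_\infty\le\theta\tau$. If a run leaves the trace, its remaining perturbations are set to zero.

Stochastic rounding has $\theta=0$. So does MCA, apart from its final rounding to the machine format. CESTAC and the IEEE rounding modes are covered by $\theta=1$.

**Definition 2.** *Tolerance discs* are closed complex discs with centers $\tilde x_j$ and radii $g_j>0$, for $j<N$, such that:

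- each $\mathrm{op}_j$ is holomorphic near the product of the discs of its operands;
- the disc of a tested value does not contain $0$.

A perturbation $z$ is *confined* if $Y_j(z)$ lies in its disc for every $j<N$. Let $M_j\ge\omega_j$ bound $|\mathrm{op}_j|$ on the product of its operand discs. The *range* is an integer $w$ such that, for every step,
$$2M_j\le 2^w u\,\omega_j,\qquad \omega_j\le2^wg_j\ \text{ if } j<N. \tag{2}$$

Such discs exist whenever the reference run meets no singularity and no tied test. A real run with a confined perturbation takes the same branches as the reference.

For example, consider the four operations, with all values at most $\Omega\ge1$ in magnitude, and divisors and tested values at least $1/\Omega$. Take $\omega_j=1/\Omega$. Take $g_j=|\tilde x_j|/2$ for divisors and tested values, and $g_j=\Omega$ otherwise. Then $M_j=4\Omega^2$ and $w=\lceil\log_2(8\Omega^3/u)\rceil$ are admissible. Thus $w$ depends only on the format, and ordinary values are allowed to lose all their digits.

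### 3.2 Summary of the results

**When the samples keep more than half of their bits**, they justify the CNH. Under Gaussian MCA, a straight-line rational program that keeps $t/2+\frac14\log_2N+c$ bits has an output within total variation $O(4^{-c})$ of a normal law centered on $x_{\rm real}$ (Theorem 1). By Proposition 1, the fraction $1/2$ is optimal.

**In the general case**, any number $n\ge1$ of Taylor runs yields a set of admissible levels $\tau$ and a bound $\hat E$. With confidence $1-\alpha$, every arithmetic of admissible level satisfies
$$|X-x_{\rm real}-\ell(z)|\le\hat E$$
with a prescribed probability. Here $\ell$ is a linear form whose norm is estimated by the same runs (Theorem 2). This bounds the significant bits relative to the exact result (Corollary 1) and, for Gaussian noise, the failure of the CNH (Corollary 2).

**Regarding false alarms**, suppose that the program withstands complex perturbations of amplitude $\varepsilon$ in the sense of Definition 3. For fixed confidence and probability, unbiased arithmetics are then certified from
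$$t=\log_2(1/\varepsilon)+\tfrac14\log_2N+O(\log w)$$
bits onward, provided the reference is precise enough (Theorem 3). Real perturbations cannot replace complex ones unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 2).

## 4 Validity of the Centered Normality Hypothesis

We first determine what checks on ordinary samples can establish. The setting is that of Section 2.3.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that a program keeps $s\le t$ bits under Gaussian MCA, and that $\delta=C\sqrt N\,2^{t-2s}<1$. Then its exact values $x_j$ are defined and nonzero, and $(X_1,\dots,X_N)$ is within total variation $\delta$ of a Gaussian vector with mean $(x_1,\dots,x_N)$.*

*Proof.* Put $\kappa=2^{-s}\ge\tau$ and $\mu=\sqrt N\kappa^2/\tau\ge\sqrt N\kappa$. By taking $C$ large, we may assume that $\mu$ is below any given absolute constant.

As long as the $x_j$ are nonzero, define the linearized relative errors $e_j=e_j^\circ+\tau\xi_j$. Here $e_j^\circ$ is $0$ for a constant, $e_{j_1}\pm e_{j_2}$ for a product or quotient, and $(x_{j_1}e_{j_1}\pm x_{j_2}e_{j_2})/x_j$ for a sum or difference. The variables $G_j=x_j(1+e_j)$ are jointly Gaussian with the required means.

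Let $P(j)$ assert that, for all $i\le j$, the value $x_i$ is nonzero and $e_i$ has standard deviation at most $10\kappa$. It suffices to prove two implications.

*First, $P(j)$ implies that $(X_i)_{i\le j}$ and $(G_i)_{i\le j}$ are within total variation $O(\mu)$.* Condition both processes on the same earlier values. Their next values have laws
$$\mathcal N\big(x_i(1+e_i^\circ),\tau^2x_i^2\big)\quad\text{for } G,\qquad \mathcal N(v,\tau^2v^2)\quad\text{for } X,$$
where $v$ is the result of $\mathrm{op}_i$ on these earlier values. If $|e_{i_1}|,|e_{i_2}|,|e_i^\circ|\le1/10$, then $v=x_i(1+e_i^\circ+O(e_{i_1}^2+e_{i_2}^2))$. The relative entropy of the first law with respect to the second is then
$$O\big((e_{i_1}^4+e_{i_2}^4)/\tau^2+(e_i^\circ)^2\big).$$
Its expectation under $G$ is $O(\kappa^4/\tau^2)$.

Stop both processes when the bound $1/10$ first fails. By Chebyshev's inequality, this happens to $G$ with probability $O(N\kappa^2)=O(\mu^2)$. The stopped processes have relative entropy $O(\mu^2)$ by the chain rule. Pinsker's inequality gives the claim.

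*Second, $P(j-1)$ implies $P(j)$.* The exact operands are nonzero, so $x_j$ is defined. Write $\mathrm{op}_j(G_{j_1},G_{j_2})=x_j+V+W$, where the linear part $V$ is centered Gaussian with standard deviation $\varsigma$. The term $W$ vanishes for constants, sums and differences. Otherwise it is $O(\kappa^2|x_j|)$ in probability.

If $P(j)$ fails, then either $\varsigma=x_j=0$ or $\varsigma>9\kappa|x_j|$. In the first case, the first implication gives $X_j=0$ with probability $1-O(\mu)$, contrary to the hypothesis.

In the second case, couple the operands of two independent runs with two copies of $G$. Outside an event of probability $O(\mu)$, the inequality $|X_j-X_j'|<\kappa|X_j'|$ implies
$$|V-V'+\tau x_j(\xi_j-\xi_j')|\le\varsigma/9+O(\kappa\varsigma),$$
where the last bound holds in probability with absolute constants. The Gaussian variable on the left has standard deviation at least $\sqrt2\,\varsigma$. The event therefore has probability at most $1/(9\sqrt\pi)+o(1)$ as $\mu\to0$. This is less than $1/2$, again a contradiction. ∎

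Counting the significant bits of intermediate values is thus a valid check above half precision, and an invalid one below it. The next section removes this restriction.

## 5 Certification in the General Case

### 5.1 Randomized Taylor arithmetic

Fix a number of runs $n\ge1$ and a risk $\alpha\in(0,1)$. A *Taylor run* attaches to each reference value a real polynomial
$$A_j(\lambda)=\tilde x_j+\sum_{k=1}^wc_{jk}\lambda^k.$$
At step $j$ it proceeds as follows, with all random draws independent.

1. Draw standard normal variables $\xi_j,\xi_j'$.
2. For $1\le k\le w$, compute an approximation $R_{jk}$ of the coefficient of $\lambda^k$ in
$$(1+\tilde z_j+\lambda\xi_j)\,\mathrm{op}_j(A_{j_1},A_{j_2})+\omega_j\lambda\xi_j',$$
with error at most $\dfrac{\alpha}{nNw}\cdot\dfrac{u\omega_j}{2w}$.
3. Draw $U_{jk}$ uniformly in $[-1,1]$ and set $c_{jk}=R_{jk}+\dfrac{u\omega_j}{2w}U_{jk}$.

The errors in step 2 may depend arbitrarily on earlier draws. Step 3 hides them, so that the certificate can itself be computed in finite precision.

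A run is abandoned if $|c_{jk}|>g_ju^{-k}$ for some $j<N$. Until then, the operands stay in discs of half the tolerance radii for $|\lambda|\le u/3$. Cauchy's estimates bound the required coefficients of $\mathrm{op}_j(A_{j_1},A_{j_2})$, and their derivatives with respect to the scaled operand coefficients $c_{ik}/g_i$, by $2^{O(w^2)}M_j$. Also $\log_2N\le2w$. Hence the usual series recurrences [17] take time per step, and memory per live variable, polynomial in $w+\log(n/\alpha)$. Only that many bits of each random draw are read.

From the $n$ runs, compute
$$a=\frac1{32}\Big(\frac{\alpha}{2(w+1)}\Big)^{1/n},\qquad 
\hat H_{jk}=\Big(\frac ka\Big)^k\max_{\rm runs}|c_{jk}|,$$
$$\hat\rho=\min\Big\{1,\ \min_{j<N,\,k\le w}\big(g_j/\hat H_{jk}\big)^{1/k}\Big\}.$$
Set $\hat\rho=0$ if a run was abandoned. For given $\tau$, $\theta$ and $\beta\in(0,1)$, put
$$K=\max\Big\{2,\ \ln\frac{Nw}\beta,\ \sqrt{2N},\ 2N\theta^2\Big\},\qquad\Lambda=\tau\sqrt{2K},$$
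$$\hat E=6u\sqrt N\,\hat H_{N1}+42\sum_{k=2}^w\Lambda^k\hat H_{Nk}.$$
Let $\ell$ be the differential of $Y_N$ at $\tilde z$.

**Theorem 2.** *For every trace with tolerance discs, the following holds with probability at least $1-\alpha$ over the Taylor runs. Simultaneously for every $\beta$ and every arithmetic of level $\tau$ and bias $\theta$ such that*
$$\tau\ge2u\sqrt{2N}\qquad\text{and}\qquad84\Lambda\le\hat\rho, \tag{3}$$

1. *the exact execution follows the trace, and $|x_{\rm real}-\tilde x_N|\le\hat E$;*
2. *with probability at least $1-\beta$, a run in this arithmetic follows the trace and its output satisfies $|X-x_{\rm real}-\ell(z)|\le\hat E$.*

The first condition in (3) is met by choosing the reference precision. The second is the run-time check.

### 5.2 Proof of the certificate

Expand $Y_j(\tilde z+y)=\tilde x_j+\sum_{k\ge1}h_{jk}(y)$ near $y=0$, with $h_{jk}$ homogeneous of degree $k$. Put
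$$T_j(y)=\tilde x_j+\sum_{k=1}^wh_{jk}(y).$$
These real polynomials are deterministic, and $h_{N1}=\ell$. For a polynomial $h=\sum_\mu b_\mu y^\mu$, we use the norm $\|h\|^2=\sum_\mu\mu!\,b_\mu^2$. On linear forms this is the Euclidean norm.

The first lemma shows that a run equals its Taylor polynomials at a nearby point. It assumes nothing about the terms of degree greater than $w$. The argument is a backward error analysis, related in spirit to the shrink wrapping of Taylor models [13].

**Lemma 1.** *Let $z$ be real with $\|z\|_\infty\le1/8$. Suppose that*
$$|h_{jk}(z+d)|\le4^{-k}g_j$$
*for all $j<N$, all $k\le w$ and all real $d$ with $\|d\|_\infty\le2u$. Then $z$ is confined, and for one such $d$ we have $Y_j(z)=T_j(z+d)$ for every $j\le N$.*

*Proof.* We choose the coordinates of $d$ in order and write $y=z+d$. The polynomial $T_j$ involves only the coordinates of steps up to $j$, so later choices preserve earlier equalities.

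At step $j$, take $d_j=-\tilde z_j$ and consider
$$\Psi(\lambda)=(1+\tilde z_j+\lambda y_j)\,\mathrm{op}_j\big(T_{j_1}(\lambda y),T_{j_2}(\lambda y)\big).$$
This function does not depend on $d_j'$. For $i<j$ and $|\lambda|\le2$,
$$|T_i(\lambda y)-\tilde x_i|\le\sum_{k=1}^w2^{-k}g_i<g_i.$$
Thus $\Psi$ is holomorphic on $|\lambda|\le2$ and bounded there by $2M_j$. Let $r_j$ be the sum of its Taylor coefficients of order greater than $w$. It is real, and Cauchy's estimates and (2) give
$$|r_j|\le2^{1-w}M_j\le u\omega_j.$$

By (1), $T_j(\lambda y)$ is the Taylor polynomial of order $w$ of $\Psi(\lambda)+\omega_j(\tilde z_j'+\lambda y_j')$. Therefore
$$T_j(y)=(1+z_j)\,\mathrm{op}_j\big(T_{j_1}(y),T_{j_2}(y)\big)-r_j+\omega_j(\tilde z_j'+z_j'+d_j').$$
Take $d_j'=r_j/\omega_j-\tilde z_j'$, which has modulus at most $2u$. The last identity becomes (1), so $T_j(y)=Y_j(z)$. If $j<N$, this value is within $g_j/3$ of $\tilde x_j$. ∎

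The second lemma bounds a polynomial in dependent rounding errors, uniformly over small shifts.

**Lemma 2.** *Let $\zeta\in\mathbb R^D$ be a sequence of martingale differences bounded by $1$. Let $K\ge\max(2,\sqrt D)$ and $D\vartheta^2\le3K$. For every real homogeneous polynomial $h$ of degree $k$,*
$$\mathbb P\Big(\sup_{\|d\|_\infty\le\vartheta}|h(\zeta+d)|>21\,(2K)^{k/2}\|h\|\Big)\le e^{-K}.$$

*Proof.* First let $f$ be multilinear of degree $m$. The function $|f|^K$ is convex in each variable. A centered variable in $[-1,1]$ is dominated in convex order by a random sign. Replacing the coordinates of $\zeta$ by independent signs, from last to first, can therefore only increase $\mathbb E|f(\zeta)|^K$. For independent signs, Bonami's inequality [18] states that $\|f\|_{L^K}\le(K-1)^{m/2}\|f\|_{L^2}$. Hence
$$\|f(\zeta)\|_{L^K}\le K^{m/2}\|f\|. \tag{4}$$

Now regard $h(y+d)$ as a polynomial in $2D$ variables. By the binomial formula, its squared norm is $2^k\|h\|^2$. In each monomial, separate the variables $y_i$ that have exponent exactly one. This gives
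$$h(y+d)=\sum_{\mu,\nu}y^\mu d^\nu f_{\mu\nu}(y),\qquad 
\sum_{\mu,\nu}\mu!\,\nu!\,\|f_{\mu\nu}\|^2=2^k\|h\|^2.$$
Here no entry of $\mu$ equals one, and $f_{\mu\nu}$ is multilinear of degree $k-|\mu|-|\nu|$ in the variables outside the support of $\mu$.

Use $|\zeta^\mu d^\nu|\le\vartheta^{|\nu|}$, then Minkowski's inequality, (4) and Cauchy–Schwarz. The $L^K$ norm of the supremum is at most
$$(2K)^{k/2}\|h\|\Big(\sum_\mu\frac{K^{-|\mu|}}{\mu!}\Big)^{1/2}\Big(\sum_\nu\frac{(\vartheta^2/K)^{|\nu|}}{\nu!}\Big)^{1/2}.$$
The first sum is at most $(e^{1/K}-1/K)^D\le e^{D/K^2}\le e$. The second is at most $e^{D\vartheta^2/K}\le e^3$. The $L^K$ norm is thus at most $e^2(2K)^{k/2}\|h\|$. Markov's inequality concludes, since $e^3<21$. ∎

The third lemma shows that $\hat H_{jk}$ is an upper confidence bound for $\|h_{jk}\|$. We use the Carbery–Wright inequality [19] in the explicit form of Nazarov, Sodin and Volberg [20]. Let $f$ be a nonconstant polynomial of degree at most $k$ in Gaussian variables, and define $M$ by $\mathbb P(|f|\ge M)=1/e$. Then, for $x\ge1$,
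$$\mathbb P\big(|f|>(4x)^kM\big)\le e^{-x},\qquad\mathbb P\big(|f|<(4x)^{-k}M\big)\le1/x.$$
The first bound gives $\mathbb Ef^2\le16^k(1+(2k)!)M^2\le(8k)^{2k}M^2$. The second, with $x=1/(32a)$, then gives
$$\mathbb P\big(|f|<(a/k)^k\|f\|_{L^2}\big)\le32a. \tag{5}$$

**Lemma 3.** *Fix at most $w+1$ pairs $(j,k)$. With probability at least $1-\alpha$, all of them satisfy $\hat H_{jk}\ge\|h_{jk}\|$.*

*Proof.* For the analysis, continue any abandoned run with step 2 performed exactly. Let $U^*_{jk}$ be $U_{jk}$ plus the error of step 2 divided by $u\omega_j/(2w)$. By induction on $j$, the polynomial $A_j$ is the Taylor polynomial of order $w$ of
$$\lambda\mapsto Y_j\big(\tilde z+\lambda\xi+m(\lambda)\big),\qquad 
m_j=0,\quad m_j'(\lambda)=\frac u{2w}\sum_{k=1}^wU^*_{jk}\lambda^k, \tag{6}$$
where $\xi=(\xi_1,\xi_1',\dots,\xi_N,\xi_N')$. In particular, the coefficients are fixed functions of $(\xi,U^*)$.

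Given $\xi$ and the earlier uniform draws, $U^*_{jk}$ is uniform on an interval of length two, shifted from $[-1,1]$ by at most $\alpha/(nNw)$. There are $nNw$ such variables. At a total cost of $\alpha/2$ in probability, we may therefore replace them all by independent uniform variables on $[-1,1]$, independent of the Gaussian draws.

Condition on these uniform variables. By (6), $c_{jk}$ is $h_{jk}(\xi)$ plus a polynomial of lower degree in $\xi$. Its Hermite component of degree $k$ has $L^2$ norm $\|h_{jk}\|$, so $\|c_{jk}\|_{L^2}\ge\|h_{jk}\|$. By (5) and the independence of the runs,
$$\mathbb P\big(\hat H_{jk}<\|h_{jk}\|\big)\le(32a)^n=\frac\alpha{2(w+1)}.$$
Summing over the pairs costs another $\alpha/2$. ∎

*Proof of Theorem 2.* Apply Lemma 3 to the $w$ pairs $(N,k)$, and to one pair that minimizes $(g_j/\|h_{jk}\|)^{1/k}$ over $j<N$ and $k\le w$. This last pair is deterministic, so no union bound over the steps is needed. With probability at least $1-\alpha$,
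$$\|h_{Nk}\|\le\hat H_{Nk}\quad\text{and}\quad\hat\rho^{\,k}\|h_{jk}\|\le g_j\qquad(j<N,\ k\le w). \tag{7}$$

Assume (7), and consider an arithmetic satisfying (3). Apply Lemma 2 with $D=2N$, $\zeta=z^\circ/\tau$ and $\vartheta=\theta+2u/\tau$. Its hypothesis holds because $D\vartheta^2\le(\sqrt K+1)^2\le3K$. Except with probability $Nwe^{-K}\le\beta$,
$$\sup_{\|d\|_\infty\le2u}|h_{jk}(z+d)|\le21\Lambda^k\|h_{jk}\|\qquad(j\le N,\ k\le w). \tag{8}$$
For $j<N$, the right side is at most $(\hat\rho/4)^k\|h_{jk}\|\le4^{-k}g_j$. Also $\|z\|_\infty\le2\tau<1/8$. By Lemma 1, the run follows the trace and $X=T_N(z+d)$ for some $\|d\|_\infty\le2u$.

The constant perturbation $z=0$ also satisfies Definition 1. For it, (8) is a deterministic statement of positive probability, hence true. So the exact execution follows the trace, and $x_{\rm real}=T_N(d^0)$ for some $\|d^0\|_\infty\le2u$. Subtracting,
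$$X-x_{\rm real}-\ell(z)=\ell(d-d^0)+\sum_{k=2}^w\big(h_{Nk}(z+d)-h_{Nk}(d^0)\big).$$
Since $\|d-d^0\|_2\le6u\sqrt N$, inequalities (7) and (8) bound this by $\hat E$. They bound $T_N(d^0)-\tilde x_N$ in the same way. ∎

### 5.3 Significant bits and normality

The linear term has a sharper estimate than $\hat H_{N1}$. Let $S$ be the sum of $c_{N1}^2$ over the runs. Let $\chi_-^2$ and $\chi_+^2$ be the quantiles of orders $\alpha/2$ and $1-\alpha/2$ of the $\chi^2$ law with $n$ degrees of freedom.

After the replacement and conditioning in Lemma 3, each $c_{N1}$ equals $\ell(\xi)$ plus a constant of modulus at most $u\sqrt N\|\ell\|$. A noncentral $\chi^2$ variable stochastically dominates the central one. Together with the triangle inequality, this shows that
$$L_-:=\frac{\sqrt S}{\chi_++u\sqrt{nN}}\ \le\ \|\ell\|\ \le\ L_+:=\frac{\sqrt S}{\chi_-}$$
fails with probability at most $\alpha$. The next two statements therefore hold jointly with confidence $1-2\alpha$.

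**Corollary 1.** *Let $0<p<1$ and $\beta=(1-p)/2$. Every arithmetic satisfying (3) has $\mathbb P(|X-x_{\rm real}|\le\hat R)\ge p$, where*
$$\hat R=\tau L_+\Big(\sqrt{2\ln\tfrac4{1-p}}+\theta\sqrt{2N}\Big)+\hat E.$$

*Proof.* By the Azuma–Hoeffding inequality, $|\ell(z^\circ)|\le\tau\|\ell\|\sqrt{2\ln(2/\beta)}$ except with probability $\beta$. Moreover $|\ell(z^{\rm b})|\le\theta\tau\sqrt{2N}\|\ell\|$. Apply Theorem 2. ∎

In the terminology of [1], every bit of $Z=X-x_{\rm real}$ of rank below $-\log_2\hat R$ is significant with probability $p$. For $\theta=0$, the leading term has the same form as their estimator under the CNH. Here, however, $x_{\rm real}$ need not be known, normality is not assumed, and the number of runs does not depend on $p$.

**Corollary 2.** *Let the $2N$ coordinates of $z$ be independent with law $\mathcal N(0,\tau_0^2)$. Suppose that (3) holds for $\theta=0$ and $\tau=\tau_0\sqrt{2\ln(4N/\beta)}$. With $F$ the standard normal distribution function,*
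$$\sup_x\Big|\mathbb P(X\le x)-F\Big(\frac{x-x_{\rm real}}{\tau_0\|\ell\|}\Big)\Big|\le2\beta+\frac{\hat E}{\sqrt{2\pi}\,\tau_0L_-}.$$

*Proof.* Replace by zero every coordinate of modulus greater than $\tau$. This changes the run with probability at most $\beta$, and gives an unbiased arithmetic of level $\tau$. By Theorem 2, $|X-x_{\rm real}-\ell(z)|\le\hat E$ with probability at least $1-2\beta$. The variable $\ell(z)$ is centered normal with standard deviation $\tau_0\|\ell\|$, so its density is at most $1/(\sqrt{2\pi}\,\tau_0L_-)$. ∎

The right side is a computed bound on the failure of the CNH.

## 6 When the Certificate Succeeds

### 6.1 Stable programs

A sound check could still reject too many programs. The following condition rules this out. The user never has to verify it, because Theorem 2 holds without it.

**Definition 3.** Let $u\le\varepsilon\le1$. The trace is *$(\varepsilon,r,\eta)$-stable* if a standard normal $\xi\in\mathbb R^{2N}$ has the following property with probability at least $1-\eta$. For all complex $|\lambda|\le\varepsilon$, every complex $z$ with $\|z-\lambda\xi\|_\infty\le2u$ is confined and satisfies $|Y_N(z)-\tilde x_N|\le r$.

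**Theorem 3.** *If the trace is $(\varepsilon,r,\eta)$-stable, then with probability at least $1-n\eta$ we have $\hat\rho\ge a\varepsilon/w$ and $S\le nr^2/\varepsilon^2$. On the same event, every $\Lambda\le a\varepsilon/(84w)$ passes the run-time check and gives*
$$\hat E\le r\Big(\frac{6u\sqrt N}{a\varepsilon}+200\Big(\frac\Lambda{a\varepsilon}\Big)^2\Big).$$

*Proof.* With probability at least $1-n\eta$, all $n$ directions have the property of Definition 3. Since $|U_{jk}^*|\le2$, the curve in (6) is within $2u$ of $\lambda\xi$ for $|\lambda|\le1$. The functions in (6) are therefore holomorphic on $|\lambda|\le\varepsilon$, and Cauchy's estimates give
$$|c_{jk}|\le g_j\varepsilon^{-k}\quad(j<N),\qquad|c_{Nk}|\le r\varepsilon^{-k}.$$
No run is abandoned, and the bounds on $\hat\rho$ and $S$ follow.

Put $x=\Lambda/(a\varepsilon)\le1/(84w)$. Then $\Lambda^k\hat H_{Nk}\le r(kx)^k$. Up to $k=w$, consecutive terms $(kx)^k$ have ratio at most $e/84$. Hence $42\sum_{k=2}^w(kx)^k\le200x^2$. ∎

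With $\tau=2^{-t}$, the check thus passes as soon as
$$t\ge\log_2(1/\varepsilon)+\tfrac12\log_2K+\log_2(w/a)+7.$$
For $\theta=0$ and fixed $\alpha,\beta$, this is the threshold announced in Section 3.2. No fixed fraction of the bits has to survive, in contrast with Section 4.

**Application.** Consider a running product of factors equal to one, with $g_j=1/2$, $\omega_j=1/N$ and $u=N^{-2}$, so that $w=O(\log N)$. For $z$ as in Definition 3, the logarithm of a partial product of the $1+z_i$ is
$$\lambda\sum_i\xi_i+O\Big(|\lambda|^2\sum_i\xi_i^2+Nu\Big).$$
The underflow terms are negligible. By Kolmogorov's maximal inequality, the trace is stable for $\varepsilon=c/\sqrt N$, with $c>0$ depending on $\eta$. One Taylor run then certifies unbiased arithmetics up to a level of order $N^{-3/4}/\log^2N$. At this level, the worst-case growth $(1+\tau)^N$ tends to infinity. The certificate therefore reaches computations for which no useful worst-case bound exists.

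### 6.2 Real stability is not enough

**Proposition 2.** *Given a division-free straight-line program and a level $\tau=2^{-m}$, with all $\omega_j=1$, it is NP-hard to distinguish between the following cases.*

*(a) For every real $z$ with $\|z\|_\infty\le\sqrt\tau$, all values have modulus at most $4$, and the output has modulus at most $1/10$.*

*(b) Some unbiased arithmetic of level $\tau$ has $\mathbb P(|X-x_{\rm real}|\ge1/2)\ge2^{-m}$.*

*Proof.* Take a nonempty 3-CNF formula with at most $m$ variables and $m$ clauses, with $m$ large. For each variable, start from the constant $1/2$ and apply $\varphi(x)=3x^2-2x^3$ a total of $O(m)$ times. The fixed point $1/2$ is repelling, while $0$ and $1$ attract the two halves of $[0,1]$. These iterations thus bring $(1\pm\tau)/2$ within $\tau$ of $1$ or $0$. Since $\varphi$ maps $[-1/2,3/2]$ into $[0,1]$, all iterates stay within $O(\sqrt\tau)$ of $[0,1]$ under the perturbations in (a).

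Evaluate each literal as the final iterate $x_i$ or as $1-x_i$. Return $\Phi^{32}$, where
$$\Phi=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big).$$

Suppose that the formula is unsatisfiable. Rounding any point of the unit cube to a Boolean assignment falsifies some clause, whose literals are then all at most $1/2$. So $0\le\Phi\le7/8$ on the cube. The perturbations change $\Phi$ by $O(m\sqrt\tau)$, and (a) holds.

Suppose that it is satisfiable. Perturb only the initial constants, by independent signs $\pm\tau$. With probability at least $2^{-m}$, the signs describe a satisfying assignment and $X=1-o(1)$. In exact arithmetic all $x_i=1/2$, so $x_{\rm real}\le(7/8)^{32}$. Thus (b) holds. ∎

When (a) holds for complex perturbations, Theorem 3 and Corollary 1 exclude (b) in polynomial time: take $g_j=8$, $u=\tau^2$, $\varepsilon=\tau^{2/3}$ and $p=1-2^{-m-1}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no sound polynomial-time procedure does the same for all programs that are stable under real perturbations only.

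## 7 Conclusion and Future Work

The hypotheses of stochastic arithmetic can be checked at run time with a proved confidence level. Under Gaussian noise, counting the significant bits of intermediate values works down to half precision and no further. A randomized Taylor run removes this limit. It bounds the nonlinear terms, verifies the branches and relates the samples to the exact result.

Several limitations remain. As in [1], the conclusions concern one input. A comparison whose outcome is sensitive to the noise is rejected, even when both branches lead to the same result. The method has not been implemented, and its constants are large. With the full exponent range of `binary64`, $w$ is in the thousands, so a practical tool would need discs and floors $\omega_j$ scaled to each value.

Two mathematical questions are left open. The first is whether the $\frac14\log_2N$ bits required for stochastic rounding can be reduced. They come from the repeated variables in Lemma 2. The second is how to certify continuous nonsmooth operations, such as a maximum of nearly equal values.
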